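# Forcing Infinite-Dimensional Diffusions to Arbitrary Targets: A Sharp Criterion for Doob's h-Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a semilinear diffusion on a Hilbert space, with diagonalisable linear part, can be forced to every target distribution by Doob's $h$-transform. Under an explicit summability condition on the eigenvalues, forcing is possible for every Lipschitz drift and every Borel probability measure, and the forced process solves an SDE with a Markovian steering term. No domination of the target, transition densities or regularity of $h$ are assumed. The condition is also necessary: when it fails, there are a bounded, spatially smooth drift and a point that no $h$-transform reaches. For the variance preserving SPDE with roughness parameter $\gamma$ and general Lipschitz drift, the criterion is $\gamma>1/2$.

## 1. Introduction

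Generative diffusion models for function-valued data are now commonly defined on a Hilbert space $H$, so that they remain meaningful at every resolution (Pidstrigach et al., 2024; Park et al., 2024; Baker et al., 2026). Most of them reverse a noising process.

Pieper-Sethmacher & Paulin (2026), henceforth PP, instead reweight a semilinear reference diffusion so that its law at time $T$ is the target $\mu$. Their main result (PP, Theorem 3.3) identifies the reweighted process as the solution of a forced SDE. It has three hypotheses:

1. A Gaussian measure $\nu$ dominates $\mu$.
2. The reference diffusion has transition densities with respect to $\nu$.
3. The function $h$ has a Fréchet derivative of polynomial growth.

These hypotheses are restrictive. The first excludes empirical measures and measures on the Cameron–Martin space of $\nu$. The usual Girsanov proof of the second needs a drift in the range of the noise. Differentiability of $h$ for non-linear equations is described as a difficult problem by Pieper-Sethmacher et al. (2025b, Remark 2.5), and the growth bound already fails for a translate of $\nu$ (Remark 3.3).

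For diagonalisable linear parts, which include the variance preserving SPDE (VP-SPDE) of PP, we show exactly when all three hypotheses can be dropped.

### 1.1. Challenges and Approach

Reaching every target requires a bridge to every point $y\in H$. Disintegration gives bridges only for almost every $y$, and the target may be concentrated on the exceptional set. Equivalence with a Gaussian path measure does not resolve this: Section 5 exhibits drifts to which Girsanov's theorem applies and for which some points cannot be reached.

The obstruction is an interaction between frequencies. Steering a high mode is expensive when that mode receives little noise. If a low mode feeds into it through the drift, the conditioned process displaces the low mode to save part of this cost. Such displacements occur at every time scale before $T$, and they can add up to infinity.

We measure this effect with the adjoint equation satisfied by the score along a finite-dimensional bridge. This gives two coupled integral inequalities, which close near time $T$ with dimension-free constants. An entropy estimate extends the bounds to any horizon, and a compactness argument produces $h$. For the converse, we test an arbitrary $h$-transform against Cameron–Martin shifts that leave the endpoint unchanged.

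### 1.2. Contribution

Under the spectral condition (S) below, we construct a bridge kernel for every endpoint, with a pointwise bound on its score (Theorem 3.1). We deduce the forcing theorem for all targets and all Lipschitz drifts, including unbounded drifts and drifts outside the range of the noise (Theorem 3.2). We then prove that (S) is necessary (Theorem 3.4). To our knowledge, neither direction was known for this class of equations. Appendix A discusses earlier work and the origin of the tools.

## 2. Setup

Let $H$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and write $x_j=\langle x,e_j\rangle$. Fix $T>0$. The reference diffusion is the mild solution of

$$dX_t=[-AX_t+RG(t,X_t)]\,dt+Q^{1/2}dW_t,\qquad X_0\sim\mu_0, \tag{2.1}$$

where $W$ is a cylindrical Wiener process independent of $X_0$. The operator $R$ records the spatial smoothness of the non-linearity. The choice $R=I$ allows every Lipschitz drift, and $R=0$ is the linear case. The following is assumed throughout.

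**Assumption 2.1.**

(i) $Ae_j=a_je_j$, $Qe_j=q_je_j$ and $Re_j=r_je_j$, where $0<a_j\uparrow\infty$ and the sequences $q_j>0$ and $r_j\ge0$ are bounded.

(ii) The numbers $c_j=q_j/(2a_j)$ are summable, and $\sup_je^{-\tau a_j}/q_j<\infty$ for every $\tau>0$.

(iii) $G:[0,T]\times H\to H$ is Borel, $L$-Lipschitz in $x$, and $|G(t,0)|\le L$, for some $L<\infty$.

(iv) $\int e^{\eta|x|^2}\mu_0(dx)<\infty$ for some $\eta>0$.

Part (ii) says that the linear equation is $H$-valued and strong Feller. Part (iv) covers Dirac and Gaussian initial laws.

Put $Ce_j=c_je_j$, $\nu=\mathcal N(0,C)$, $z=\sum_j\sqrt{c_j}\,e_j\in H$, $S_t=e^{-tA}$ and $Q_t=C(I-S_{2t})$. For $\tau>0$ and $0\le\sigma\le\tau$, define the diagonal operators

$$\Lambda_\tau=Q_\tau^{-1}S_\tau=\frac{Q^{-1}A}{\sinh(\tau A)},\qquad N(\sigma,\tau)=\frac{\sinh(\sigma A)}{\sinh(\tau A)}.$$

**Lemma 2.2.** (i) The process $Z_t=\int_0^tS_{t-r}Q^{1/2}dW_r$ has continuous paths in $H$, and $\mathbb E\exp(\eta_0\sup_{t\le T}|Z_t|^2)<\infty$ for some $\eta_0>0$.

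(ii) The operators $C^{-1}S_\tau$ and $\Lambda_\tau$ are bounded. For $0<\sigma\le\tau$,

$$\|Q\Lambda_\tau\|\le1/\tau,\qquad 0\le N(\sigma,\tau)\le\sigma/\tau,\qquad\Lambda_\sigma N(\sigma,\tau)=\Lambda_\tau .$$

Equation (2.1) is therefore solved uniquely, path by path, as a function of $(X_0,Z)$. We write $\pi_T$ for the law of $X_T$, and $\mathbb P_{s,x}$ for the law of the solution started from $x$ at time $s$. We realise $\mathbb P$ on $C([0,T);H)$ with its coordinate filtration $(\mathcal F_t)$. The process $W$ can be read off from the coordinates of $X$.

**Definition 2.3.** A Borel function $h:[0,T)\times H\to[0,\infty]$ is an *$h$-function* if $\int h(0,x)\mu_0(dx)=1$ and $h(s,x)=\mathbb E_{s,x}h(t,X_t)$ for all $s\le t<T$ and $x\in H$. By Kolmogorov's extension theorem, it determines a unique law $\mathbb P^h$ with $d\mathbb P^h=h(t,X_t)\,d\mathbb P$ on each $\mathcal F_t$, $t<T$. We say that $h$ *forces $X$ to $\mu$* if, under $\mathbb P^h$, the limit $X_T=\lim_{t\uparrow T}X_t$ exists in $H$ almost surely and has law $\mu$.

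Constants $K$ depend only on $A,Q,R,L,T,\mu_0$ and may change between lines. Constants $K_{t'}$ may also depend on $t'<T$.

## 3. Forcing to an arbitrary target

For $m\in\mathbb Z$, let

$$b_m=\max\Big\{\frac{r_j}{a_jq_j}:2^m\le a_j<2^{m+1}\Big\},$$

with $b_m=0$ if there is no such $j$. The criterion is

$$\sum_m b_m^2<\infty. \tag{S}$$

We first construct the ratio of transition densities on which the $h$-transform is based.

**Theorem 3.1.** Assume (S). There is a Borel function $k:[0,T)\times H\times H\to(0,\infty)$ with the following properties.

(a) For every $y\in H$, the function $k(\cdot,\cdot;y)$ is a continuous $h$-function that forces $X$ to $\delta_y$.

(b) It is Gâteaux differentiable in $x$, with gradient weakly continuous in $(t,x)$. For $t\le t'<T$ and all $x,y\in H$,

$$|D_x\log k(t,x;y)|\le K_{t'}(1+|x|+|y|), \tag{3.1}$$

$$-K_{t'}(1+|x|+|y|)^2\le\log k(t,x;y)\le K_{t'}(1+|x|)(1+|x|+|y|). \tag{3.2}$$

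(c) For all $t<T$ and $x\in H$, we have $\mathbb P_{t,x}(X_T\in dy)=k(t,x;y)\,\pi_T(dy)$.

Integrating this kernel gives the main result.

**Theorem 3.2.** Assume (S), and let $\mu$ be any Borel probability measure on $H$. Then

$$h(t,x)=\int_Hk(t,x;y)\,\mu(dy)$$

is an $h$-function that forces $X$ to $\mu$. There is a Borel map $u:[0,T)\times H\to H$ such that, under $\mathbb P^h$, the process $X$ is a mild solution on $[0,T)$ of

$$dX_t=[-AX_t+RG(t,X_t)+Q^{1/2}u(t,X_t)]\,dt+Q^{1/2}dW^h_t,\qquad X_0\sim h(0,x)\mu_0(dx), \tag{3.3}$$

with $W^h$ a cylindrical Wiener process. This solution satisfies $\int_0^t|u(r,X_r)|^2dr<\infty$ almost surely for $t<T$, and it is unique in law among such solutions. The steering term is identified as follows.

(i) In general, $u=\lim_iQ^{1/2}D_x\log h_i$ at $(t,X_t)$, $dt\otimes\mathbb P$-almost everywhere. Here $h_i=\int_{|y|\le\rho_i}k\,d\mu$, and $\rho_i\uparrow\infty$ is chosen so that $\mu(|y|>\rho_i)\le4^{-i}$.

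(ii) If $\int|y|\,d\mu<\infty$, then $u=Q^{1/2}s$ in the same sense, where $s=h^{-1}\int D_xk\,d\mu$.

(iii) If $\int e^{\lambda|y|}d\mu<\infty$ for all $\lambda$, then $h$ is everywhere finite and Gâteaux differentiable, and $s=D_x\log h$.

*Remark 3.3.* If $\mu\ll\pi_T$, Theorem 3.1(c) gives $h(t,x)=\mathbb E_{t,x}[\frac{d\mu}{d\pi_T}(X_T)]$. Thus $h$ agrees with the function of PP whenever both results apply. For $R=0$, $\mu_0=\nu$ and $\mu=\mathcal N(v,C)$ with $0\ne v\in C^{1/2}H$, this formula reads

$$h(t,x)=\exp\big(\langle C^{-1}S_{T-t}v,x\rangle-\tfrac12|C^{-1/2}S_{T-t}v|^2\big).$$

The gradient grows exponentially, so the growth hypothesis of PP fails. This target is covered by (iii).

Condition (S) cannot be weakened.

**Theorem 3.4.** Suppose that (S) fails. Then there are a point $y\in H$ and a bounded drift $G(t,x)=\vartheta(x_1)f(t)$, with $\vartheta\in C_c^\infty(\mathbb R)$ and $f\in C([0,T];H)$, such that

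$$\mathbb P^h\Big(\lim_{t\uparrow T}X_t=y\Big)=0$$

for every $\mu_0$ and every $h$-function $h$. If $\sup_mb_m=\infty$, then $f$ can be taken constant.

Hence (S) holds **if and only if** every equation (2.1) with the given $A,Q,R$ can be forced to every target.

## 4. Approximation by Galerkin bridges

Theorem 3.1 rests on bounds for discretised bridges that do not depend on the resolution. Let $\Pi_n$ be the projection onto $H_n=\operatorname{span}(e_1,\dots,e_n)$.

Extend $G$ by zero in time, and mollify $\Pi_nG$ at scale $1/n$ in $t$ and in $x\in H_n$. Multiply the result by a smooth cutoff that equals one for $t\le T-T/n$ and zero for $t\ge T_n:=T-T/(2n)$. This gives a smooth map $G_n$ that is $L$-Lipschitz in $x$, has bounded $x$-derivatives of every positive order, and satisfies $|G_n(t,x)|\le2L(1+|x|)$. For almost every $t$, we have $G_n(t,\Pi_nx)\to G(t,x)$ for all $x$.

Let $X^n$ solve (2.1) in $H_n$, with $G_n$ in place of $G$ and with projected noise and initial value. For any starting time $s$, Gronwall's lemma gives, almost surely,

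$$\sup_{s\le r\le t}|X^n_r|\le K\Big(1+|X_s|+\sup_{r\le t}|Z_r|\Big),\qquad\sup_{s\le r\le T}|X^n_r-X_r|\to0. \tag{4.1}$$

Let $p_n(t,x;y)$ be the Lebesgue density of $X_T^n$ at $y$ given $X^n_t=x$. It is Gaussian for $t\ge T_n$, and equals $\mathbb E_{t,x}p_n(T_n,X^n_{T_n};y)$ for $t<T_n$. It is therefore a positive classical solution of the backward equation. For fixed $n,y$ and $t'<T$, it is bounded on $[0,t']\times H_n$ together with its $x$-derivatives. Put

$$k_n(t,x;y)=\frac{p_n(t,x;y)}{\int p_n(0,\Pi_nx';y)\,\mu_0(dx')},\qquad s_n=D_x\log p_n .$$

Denote by $\mathbb P^{n,y}$ the transform of the law of $X^n$ by $k_n(\cdot,\cdot;y)$, and by $\mathbb P^{n,y}_{s,x}$ the corresponding bridge from $(s,x)$. Under these laws the coordinate process is written $X$.

**Proposition 4.1.** Assume (S). There is $\delta_0\in(0,T]$ such that the following hold for all $n$ and $x,y\in H_n$, with constants independent of $n$.

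(a) For $\tau=T-t\le\delta_0$,
$$|s_n(t,x;y)-\Lambda_\tau(y-S_\tau x)|\le K\tau^{-1}(1+|x|+|y|).$$

(b) For $s\le t<T$, we have $\mathbb E^{n,y}_{s,x}|X_t|^2\le K(1+|x|+|y|)^2$ and $\mathbb E^{n,y}|X_t|^2\le K(1+|y|)^2$.

(c) The bounds (3.1) and (3.2) hold for $k_n$.

(d) For $0<r\le\delta_0$,
$$\mathbb E^{n,y}\sup_{T-r\le t<T}|X_t-y|^2\le\varepsilon(r,y)^2 .$$
The function $\varepsilon$ does not depend on $n$, is continuous in $y\in H$, and tends to zero as $r\downarrow0$ for each $y$.

*Remark 4.2.* The term $\Lambda_\tau(y-S_\tau x)$ is the score of the linear bridge. For the VP-SPDE, $\|\Lambda_\tau\|$ can grow like $\tau^{-1/\gamma}$. By (a), the non-linear correction is at most of order $\tau^{-1}$ at every resolution.

## 5. VP-SPDE

Let $C$ be an injective trace-class covariance operator, $\gamma\in(0,1]$ and $\alpha\ge0$. Let $\beta$ be a Borel noise schedule, bounded above and away from zero. Consider

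$$dX_t=\big[-\tfrac12\beta(t)C^{-\gamma}X_t+C^\alpha G(t,X_t)\big]dt+\sqrt{\beta(t)C^{1-\gamma}}\,dW_t,\qquad X_0\sim\mathcal N(0,C). \tag{5.1}$$

**Corollary 5.1.** Equation (5.1) can be forced to every Borel probability measure, for every $G$ as in Assumption 2.1(iii), if and only if

$$\alpha+2\gamma>1 .$$

In that case Theorems 3.1 and 3.2 hold, with $\beta(t)A$ and $\beta(t)Q$ in place of $A$ and $Q$. For $G=0$ they hold for every $\gamma$.

| Class of drifts | Every target can be reached exactly when |
|---|---|
| All Lipschitz drifts, $\alpha=0$ | $\gamma>1/2$ |
| Drifts in the range of the noise, $\alpha=(1-\gamma)/2$ | $\gamma>1/3$ |
| Drifts preconditioned by $C$, $\alpha=1$ | $\gamma>0$ |

*Remark 5.2.* PP report that small $\gamma$ works best in their experiments. The last row shows that preconditioning a non-linear drift by $C$ keeps every target reachable in that regime. The second row shows that, for $\gamma\le1/3$, a process whose path law is equivalent to that of the linear VP-SPDE can have unreachable points.

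## 6. Conclusion

For diagonalisable linear parts, condition (S) characterises when Doob's $h$-transform reaches every target under every Lipschitz drift. Three questions are not settled here. We do not treat general evolution families, for which the conditional theorem of PP remains available. We do not claim that the kernel is unique at endpoints in a $\pi_T$-null set. Finally, when $(b_m)$ is bounded but not square summable, our counterexample is continuous in time but not Lipschitz in time.

## References

Baker, E. L., Denker, A., and Frellsen, J. Supervised guidance training for infinite-dimensional diffusion models. arXiv:2601.20756, 2026.

Baker, E. L., Yang, G., Severinsen, M. L., Hipsley, C. A., and Sommer, S. Conditioning non-linear and infinite-dimensional diffusion processes. *NeurIPS*, 2024.

Baudoin, F. Conditioned stochastic differential equations: theory, examples and application to finance. *Stochastic Process. Appl.*, 100, 2002.

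Bismut, J.-M. An introductory approach to duality in optimal stochastic control. *SIAM Rev.*, 20, 1978.

Çetin, U. and Danilova, A. Markov bridges: SDE representation. *Stochastic Process. Appl.*, 126, 2016.

Da Prato, G. and Zabczyk, J. *Stochastic Equations in Infinite Dimensions*, 2nd edition. Cambridge University Press, 2014.

Fuhrman, M. A class of stochastic optimal control problems in Hilbert spaces: BSDEs and optimal control laws, state constraints, conditioned processes. *Stochastic Process. Appl.*, 108, 2003.

Goldys, B. and Maslowski, B. The Ornstein–Uhlenbeck bridge and applications to Markov semigroups. *Stochastic Process. Appl.*, 118, 2008.

Iscoe, I., Marcus, M. B., McDonald, D., Talagrand, M., and Zinn, J. Continuity of $l^2$-valued Ornstein–Uhlenbeck processes. *Ann. Probab.*, 18, 1990.

Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Mattingly, J. C., Romito, M., and Su, L. The Gaussian structure of the singular stochastic Burgers equation. arXiv:2104.07492, 2021.

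Park, B., Choi, J., Lim, S., and Lee, J. Stochastic optimal control for diffusion bridges in function spaces. *NeurIPS*, 2024.

Pidstrigach, J., Marzouk, Y., Reich, S., and Wang, S. Infinite-dimensional diffusion models. *J. Mach. Learn. Res.*, 25, 2024.

Pieper-Sethmacher, T. and Paulin, D. Infinite-dimensional generative diffusions via Doob's h-transform. arXiv:2602.06621, 2026.

Pieper-Sethmacher, T., van der Meulen, F., and van der Vaart, A. On a class of exponential changes of measure for stochastic PDEs. arXiv:2409.08057, 2025a.

Pieper-Sethmacher, T., van der Meulen, F., and van der Vaart, A. Simulation of infinite-dimensional diffusion bridges. arXiv:2503.13177, 2025b.

Röckner, M. On the parabolic Martin boundary of the Ornstein–Uhlenbeck operator on Wiener space. *Ann. Probab.*, 20, 1992.

Roelly, S. and Thieullen, M. A characterization of reciprocal processes via an integration by parts formula on the path space. *Probab. Theory Related Fields*, 123, 2002.

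## A. Related Work

### A.1. Generative models

Baudoin (2002) studied SDEs conditioned to have a prescribed terminal law. Pieper-Sethmacher et al. (2025a) extended this to semilinear SPDEs, assuming that $h$ is Fréchet differentiable with polynomial growth. PP turned the construction into a generative model, and the formula for $h$ in Theorem 3.2 is theirs. What is new here is the construction of its kernel at every endpoint and the exact condition for this to be possible.

Park et al. (2024) build function-space models from linear bridges. Baker et al. (2024) condition non-linear function-valued diffusions by an $h$-transform. Baker et al. (2026) use the transform to condition a time-reversed model on observations.

### A.2. Diffusion bridges

Goldys & Maslowski (2008) construct Ornstein–Uhlenbeck bridges for endpoints in a subspace of full measure, without diagonalisability. They use them to study transition densities for bounded drifts. Fuhrman (2003) treats conditioned processes through stochastic control. Pieper-Sethmacher et al. (2025b) condition semilinear equations on finite-dimensional observations. Çetin & Danilova (2016) derive bridge equations from assumptions on transition densities. The time-shifted Girsanov method (see Mattingly et al., 2021) gives absolute continuity of time marginals for drifts outside the range of the noise, which by itself says nothing about endpoints in a null set.

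Several tools below are classical. The adjoint equation is that of the stochastic maximum principle (Bismut, 1978). Taking limits of normalised transition densities is the idea behind the Martin boundary; see Röckner (1992) for the infinite-dimensional linear case. Testing a mixture of bridges with shifts that vanish at both ends comes from the theory of reciprocal processes (Roelly & Thieullen, 2002). The theorems of Fernique, Cameron–Martin and Girsanov, and the stochastic Fubini theorem, are used as in Da Prato & Zabczyk (2014).

## B. Proofs for Section 2

*Proof of Lemma 2.2.* (i) Finer continuity criteria are in Iscoe et al. (1990); a short argument suffices here. Let $U_j$ be independent stationary solutions of $dU_j=-a_jU_jdt+\sqrt{q_j}\,dW_j$. For a finite set $J$, put $c_J=\sum_{j\in J}c_j$ and $\xi_t=\sum_{j\in J}U_j(t)^2$. Then

$$\mathbb E(\xi_t-\xi_s)^2=4\sum_{j\in J}c_j^2\big(1-e^{-2a_j|t-s|}\big)\le4\|Q\|\,c_J|t-s|.$$

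The $L^2$ and $L^4$ norms are equivalent on the second Wiener chaos. Kolmogorov's criterion therefore gives $\mathbb E\sup_{t\le T}\xi_t\le c_J+Kc_J^{1/2}$. Hence $U=\sum_jU_je_j$ converges in $L^2(\Omega;C([0,T];H))$, and $Z_t=U(t)-S_tU(0)$ is continuous. Fernique's theorem gives the exponential moment.

(ii) Boundedness follows from Assumption 2.1(ii). The inequalities follow from $\sinh a\ge a$ and the convexity of $\sinh$ on $[0,\infty)$. The identity is immediate. ∎

## C. Proofs for Section 3

We use Proposition 4.1, which is proved independently in Appendix D. The argument has four parts:

1. Show that every limit of Galerkin kernels is a bridge kernel.
2. Choose these limits measurably in the endpoint.
3. Integrate over the target and derive the forced equation.
4. Construct the counterexample.

Extend $k_n$ to $x,y\in H$ by composing with $\Pi_n$. Fix a countable dense set $\mathcal D\subset[0,T)\times H$.

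**Lemma C.1.** Assume (S). Let $n_i\to\infty$ and $y_i\to y$, and suppose that $\kappa_i=k_{n_i}(\cdot,\cdot;y_i)$ converges on $\mathcal D$. Then $\kappa_i$ converges everywhere to a continuous $h$-function $\kappa$ with the properties in Theorem 3.1(b). Moreover,

$$\kappa(t,X_t)=\kappa(0,X_0)+\int_0^t\langle Q^{1/2}D_x\kappa(r,X_r),dW_r\rangle, \tag{C.1}$$

$$\mathbb E^\kappa|X_t|^2\le K(1+|y|)^2,\qquad\mathbb E^\kappa\sup_{T-r\le t<T}|X_t-y|^2\le\varepsilon(r,y)^2. \tag{C.2}$$

*Proof.* *Convergence.* Fix $t'<T$. Put $\phi_i(t,x)=\langle RG_{n_i}(t,\Pi_{n_i}x),D_x\kappa_i(t,x)\rangle$. The backward equation and Itô's formula for the linear process give, for $t+\theta\le t'$,

$$\kappa_i(t,x)=\mathbb E\,\kappa_i(t+\theta,S_\theta x+Z_\theta)+\int_0^\theta\mathbb E\,\phi_i(t+\sigma,S_\sigma x+Z_\sigma)\,d\sigma. \tag{C.3}$$

By Proposition 4.1(c), the functions $\kappa_i$, $|D_x\kappa_i|$ and $|\phi_i|$ are bounded by $K'e^{K'|x|^2}$ on $[0,t']\times H$, with $K'$ independent of $i$. Since $\operatorname{tr}Q_\sigma\to0$ as $\sigma\downarrow0$, any fixed exponential moment of $|Z_\sigma|^2$ is bounded for small $\sigma$. For small $\theta$, (C.3) and the mean value theorem thus give

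$$|\kappa_i(t,x)-\kappa_i(t+\theta,x)|\le K''\big(|S_\theta x-x|+(\operatorname{tr}Q_\theta)^{1/2}+\theta\big),$$

uniformly in $i$, $t$ and bounded $x$. Together with the gradient bound, this shows that $(\kappa_i)$ is equicontinuous at every point. It therefore converges to a continuous function $\kappa$ satisfying (3.2), and $\kappa_i(t,x_i)\to\kappa(t,x)$ whenever $x_i\to x$.

*The gradient.* Differentiate (C.3) in the direction $e_j$ by Gaussian integration by parts. The resulting weight $\langle\Lambda_\sigma e_j,Z_\sigma\rangle$ has variance $2a_j/(q_j(e^{2a_j\sigma}-1))\le(q_j\sigma)^{-1}$. By Cauchy–Schwarz,

$$\partial_j\kappa_i(t,x)=\mathbb E\big[\kappa_i(t+\theta,S_\theta x+Z_\theta)\langle\Lambda_\theta e_j,Z_\theta\rangle\big]+O(\theta^{1/2}),$$

for fixed $j$, uniformly in $i$, $t$ and bounded $x$. Along any $x_i\to x$, the expectation converges to the same expression with $\kappa$, which is continuous in $(t,x)$. Letting $\theta\downarrow0$ shows that $\partial_j\kappa_i(t,x_i)$ converges to a continuous function of $(t,x)$.

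The gradients are bounded in $H$ on bounded sets. Hence $D_x\kappa_i(t,x_i)$ converges weakly to a weakly continuous field $\Psi(t,x)$. Dominated convergence gives

$$\kappa(t,x+v)-\kappa(t,x)=\int_0^1\langle\Psi(t,x+\lambda v),v\rangle\,d\lambda .$$

So $\Psi$ is the Gâteaux gradient of $\kappa$. The bound (3.1) follows from weak lower semicontinuity of the norm.

*Harmonicity.* By Proposition 4.1(b) and (c), $\mathbb E_{s,x}[(\kappa_i\log^+\kappa_i)(t,X_t^{n_i})]$ is bounded in $i$. Indeed, it equals $\kappa_i(s,x)$ times the bridge expectation of $\log^+\kappa_i$, which grows at most quadratically. Uniform integrability and (4.1) allow us to pass to the limit in $\kappa_i(s,x)=\mathbb E_{s,x}\kappa_i(t,X^{n_i}_t)$. The same argument with initial law $\mu_0$ gives $\int\kappa(0,x)\mu_0(dx)=1$.

*Proof of (C.1).* The identity holds for $\kappa_i$ and $X^{n_i}$ by Itô's formula. Stop when $|X_0|+|Z_t|$ reaches a fixed level. By (4.1), the stopped integrands are uniformly bounded. They converge weakly in $H$ at each $(r,\omega)$, and hence weakly in $L^2([0,t]\times\Omega;H)$. The Itô integral is a bounded linear map, so it preserves weak convergence. The stopped increments of $\kappa_i(t,X_t^{n_i})$ converge boundedly. This proves the stopped identity, and we let the level tend to infinity.

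*Proof of (C.2).* Write the expectations in Proposition 4.1(b) and (d), restricted to times up to $t'$, as $\mathbb P$-expectations with weight $\kappa_i(t',X^{n_i}_{t'})$. Apply Fatou's lemma, using (4.1) and $\Pi_{n_i}y_i\to y$. Then let $t'\uparrow T$. ∎

*Proof of Theorem 3.1.* Let $\Gamma\subset H\times\mathbb R^{\mathcal D}$ be the set of limits of sequences $(y_i,k_{n_i}(\cdot,\cdot;y_i)|_{\mathcal D})$ with $n_i\to\infty$. Equivalently,

$$\Gamma=\bigcap_{m\ge1}\overline{\{(y,k_n(\cdot,\cdot;y)|_{\mathcal D}):y\in H,\ n\ge m\}}.$$

This set is closed. By Proposition 4.1(c), each section $\Gamma_y$ is non-empty and compact. We identify $\kappa\in\Gamma_y$ with its continuous extension from Lemma C.1. The value $\kappa(t,x)$ is jointly Borel in $(y,\kappa,t,x)$, as a limit of values on $\mathcal D$.

Start $X^n$ from the projection of $\mu_0$. The laws of $(X_T^n,k_n(\cdot,\cdot;X^n_T)|_{\mathcal D})$ are tight, by (4.1) and Proposition 4.1(c). Take a subsequential limit. It has first marginal $\pi_T$, and it is carried by $\Gamma$ by the portmanteau theorem. Disintegrate it as $\pi_T(dy)\varpi_y(d\kappa)$. Then $\varpi_y(\Gamma_y)=1$ outside a Borel $\pi_T$-null set.

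A Borel subset of a product of Polish spaces with non-empty compact sections has a Borel selection (Kechris, 1995, Theorem 18.18). On the null set, replace $\varpi_y$ by the Dirac mass at such a selection from $\Gamma_y$. For every $y$, define

$$k(t,x;y)=\int_{\Gamma_y}\kappa(t,x)\,\varpi_y(d\kappa).$$

The bounds of Lemma C.1 are uniform over $\Gamma_y$. Dominated convergence and Tonelli's theorem show that $k(\cdot,\cdot;y)$ is a continuous $h$-function satisfying (b) and (C.2). It also satisfies (C.1), by the stochastic Fubini theorem applied after the stopping used above. Letting $r\downarrow0$ in (C.2) proves (a).

For bounded continuous $\varphi$ and $(t,x)\in\mathcal D$, the definition of $k_n$ gives

$$\mathbb E_{t,x}\varphi(X^n_T)=\mathbb E\big[\varphi(X^n_T)\,k_n(t,x;X^n_T)\big].$$

The upper bound in (3.2) is linear in $|y|$. By (4.1), Assumption 2.1(iv) and Lemma 2.2(i), the variables on the right are thus uniformly integrable. In the limit,

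$$\mathbb E_{t,x}\varphi(X_T)=\int\varphi(y)\,k(t,x;y)\,\pi_T(dy).$$

Both sides are continuous in $(t,x)$: the left by continuous dependence on the initial data, the right by (3.2) and dominated convergence. This proves (c). ∎

*Proof of Theorem 3.2.* Let $\mathbb P^y$ be the transform of $\mathbb P$ by $k(\cdot,\cdot;y)$. By Tonelli's theorem, $h$ is an $h$-function and $\mathbb P^h=\int\mathbb P^y\mu(dy)$. Theorem 3.1(a) shows that $h$ forces $X$ to $\mu$.

The bounds (3.1) and (3.2) are uniform for $|y|\le\rho_i$. So $h_i$ is Gâteaux differentiable, and it satisfies (C.1) by stochastic Fubini. The process $M^i_t=(h_{i+1}-h_i)(t,X_t)$ is a non-negative continuous martingale with mean at most $4^{-i}$. It reaches $[2^{-i},\infty)$ with probability at most $2^{-i}$. Its quadratic variation up to that time has mean at most $2^{-i}4^{-i}$. Therefore

$$\mathbb P\Big(\sup_{t<T}M^i_t>2^{-i}\ \text{ or }\ [M^i]_{T-}>4^{-i}\Big)\le2^{1-i}.$$

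By the Borel–Cantelli lemma, almost surely $h_i(t,X_t)\to h(t,X_t)$ uniformly in $t$. In particular, the limit is finite, positive and continuous in $t$. Likewise, $Q^{1/2}D_xh_i(t,X_t)$ converges for almost every $t$ and in $L^2(0,t';H)$ for each $t'<T$.

Define $u=\lim_iQ^{1/2}D_x\log h_i$ where the limit exists, and $u=0$ elsewhere. Then $u(\cdot,X)$ is locally square integrable on $[0,T)$, and passing to the limit in (C.1) gives

$$dh(t,X_t)=h(t,X_t)\,\langle u(t,X_t),dW_t\rangle .$$

Since $h(t,X_t)$ is a true martingale, Girsanov's theorem shows that $W^h=W-\int_0^\cdot u(r,X_r)dr$ is a cylindrical Wiener process under $\mathbb P^h$. Substituting into the mild form of (2.1) proves (3.3) and (i).

For uniqueness, take any solution of (3.3) with the stated integrability. Stop it at $t'$, or earlier if $\int|u|^2dr$ reaches a level $m$. Girsanov's theorem turns it into a solution of (2.1) up to the stopping time, with the same initial law. The density of the original law with respect to the new one is a fixed functional of the stopped path. Pathwise uniqueness for (2.1) thus determines the stopped law. Now let $m\to\infty$ and $t'\uparrow T$.

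By (3.1) and (C.2),

$$\mathbb E\int|D_xk(t,X_t;y)|\,\mu(dy)\le K_{t'}\int(1+|y|)\,\mu(dy),\qquad t\le t',$$

which gives (ii). Under the hypothesis of (iii), the bounds (3.1) and (3.2) justify differentiation under the integral at every $x$. ∎

*Proof of Theorem 3.4.* Choose $\vartheta\in C_c^\infty(\mathbb R)$ with $|\vartheta|\le1$ and $\vartheta(\xi)=\xi$ for $|\xi|\le1/2$.

*Step 1: choice of $f$ and $y$.* We find $f$ and $y$ with non-negative coordinates and $f_1=y_1=0$ such that

$$\sum_j\frac{r_jy_j}{c_j}\int_0^T\tau e^{-a_j\tau}f_j(T-\tau)\,d\tau=\infty. \tag{C.4}$$

Note that $r_j/(c_ja_j^2)=2r_j/(a_jq_j)$. Coordinates not specified below are set to zero.

If $\sup_mb_m=\infty$, pick distinct $j_i\ge2$ with $r_{j_i}/(a_{j_i}q_{j_i})\ge4^i$, and set $f_{j_i}=y_{j_i}=2^{-i}$. The corresponding terms of (C.4) are bounded away from zero.

Otherwise, for each large $m$ with $b_m>0$, pick $j_m$ attaining the maximum in $b_m$. Since $(b_m)\notin\ell^2$, there is a non-negative sequence $(y_{j_m})\in\ell^2$ with $\sum b_my_{j_m}=\infty$. Choose $\theta_m\downarrow0$ with $\sum\theta_mb_my_{j_m}=\infty$. Let $\varphi_0\ge0$ be a non-zero smooth function supported in $(1/2,1)$, and put

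$$f(T-\tau)=\sum_m\theta_m\varphi_0(2^m\tau)\,e_{j_m}.$$

Then $f$ is continuous on $[0,T]$. The term $j=j_m$ of (C.4) is at least a fixed positive multiple of $\theta_mb_my_{j_m}$.

In either case, let $d=\int_0^TS_{T-r}Rf(r)\,dr\in H$. Increase the coordinates $y_j$, $j\ge2$, keeping $y\in H$, so that they are positive and

$$(z_j+d_j)/y_j\to0. \tag{C.5}$$

This is possible because $z+d\in H$, and it preserves (C.4).

*Step 2: a shift that fixes the endpoint.* Suppose that $\mathbb P^h(X_t\to y)>0$. Since $y_1=0$, there are $0<\delta\le\min(1/4,T/3)$ and $M<\infty$ such that

$$E=\{X_t\to y,\ |X_0|\le M,\ |\langle X_r,e_1\rangle|\le1/4\text{ for }T-2\delta\le r<T\}$$

has probability $p>0$ under $\mathbb P^h$. For $0<\rho<\delta/2$, define

$$\chi(T-\tau)=\big(\min\{2(\tau-\rho),\ \tau,\ 2\delta-\tau\}\big)^+,\qquad\psi=\chi'+a_1\chi .$$

Both functions are supported in $[T-2\delta,T-\rho]$, and $0\le\chi\le1/4$. The supremum and total variation of $\psi$ are bounded uniformly in $\rho$. Below, constants $K'$ do not depend on $\rho$.

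For $T-\rho/2\le t\le T$ and $r\le t$, set

$$\ell^t=Q_t^{-1}\int_0^tS_{t-r'}\chi(r')Rf(r')\,dr',\qquad v^t(r)=q_1^{-1/2}\psi(r)e_1-Q^{1/2}S_{t-r}\ell^t .$$

Since $C^{-1}S_{\rho/2}$ is bounded, $t\mapsto\ell^t$ is continuous with values in $H$. Its coordinates are non-negative, and $\ell^t_1=0$. Write $\ell=\ell^T$ and $\lambda=(1+\langle\ell,z\rangle)^{-1}\le1$.

Fix such a $t<T$, and let $X'$ solve (2.1) on $[0,t]$ with the same initial value and noise $W+\lambda\int_0^\cdot v^t$. Let $E_t\supset E$ be the event that $|\langle X_r,e_1\rangle|\le1/4$ on $[T-2\delta,t]$. On $E_t$, the shift of the first coordinate stays in the region where $\vartheta$ is linear. Pathwise uniqueness then gives

$$X'_r=X_r+\lambda\chi(r)e_1+\lambda\int_0^rS_{r-r'}\big[\chi(r')Rf(r')-QS_{t-r'}\ell^t\big]dr'.$$

By the definition of $\ell^t$, we have $X'_t=X_t$ on $E_t$. Put $I_t=\int_0^t\langle v^t,dW\rangle$, and let $\|v^t\|$ be the norm in $L^2(0,t;H)$. The Cameron–Martin theorem yields

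$$1=\mathbb E\big[h(t,X'_t)e^{-\lambda I_t-\lambda^2\|v^t\|^2/2}\big]\ge\mathbb E^h\big[\mathbf 1_{E_t}e^{-\lambda I_t-\lambda^2\|v^t\|^2/2}\big]. \tag{C.6}$$

*Step 3: the contradiction.* Almost surely under $\mathbb P$, and hence under $\mathbb P^h$,

$$-I_t=\Big\langle\ell^t,X_t-S_tX_0-\int_0^tS_{t-r}RG(r,X_r)\,dr\Big\rangle-\frac1{q_1}\int_0^t\psi\,\big(d\langle X_r,e_1\rangle+a_1\langle X_r,e_1\rangle dr\big).$$

On $E$, integration by parts bounds the last term by $K'$. Also $|S_T\ell|\le\sum_j\ell_je^{-a_jT}\le K\langle\ell,z\rangle$, because $C^{-1}S_{2T}$ is bounded. Using $|\vartheta|\le1$ and the signs of the coordinates, we obtain on $E$

$$\liminf_{t\uparrow T}(-I_t)\ge\langle\ell,y-d\rangle-K'(1+\langle\ell,z\rangle).$$

Moreover,

$$\lim_{t\uparrow T}\|v^t\|^2\le K'+\sum_jc_j\ell_j^2\le K'+\langle\ell,z\rangle^2 .$$

Fatou's lemma in (C.6) gives $p\exp(\lambda\langle\ell,y-d\rangle-K')\le1$. After enlarging $K'$, this says

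$$\sum_j\ell_j\,(y_j-d_j-K'z_j)\le K'.$$

By (C.5), the bracket is at least $y_j/2$ for all large $j$. Each $\ell_j$ is bounded in $\rho$, so $\langle\ell,y\rangle$ is bounded in $\rho$. On the other hand,

$$\ell_j\ge\frac{r_j}{c_j}\int_{2\rho}^\delta\tau e^{-a_j\tau}f_j(T-\tau)\,d\tau .$$

Letting $\rho\downarrow0$ shows that the part $\tau\le\delta$ of (C.4) is finite. The part $\tau>\delta$ is finite because $C^{-1}S_\delta$ is bounded. This contradicts (C.4). ∎

## D. Proofs for Section 4

Assume (S) throughout. It is used only through the first lemma.

**Lemma D.1.** We have $\|R\Lambda_\tau\|\le K\tau^{-2}$, and $\int_0^\infty\tau|R\Lambda_\tau y|\,d\tau\le K|y|$ for all $y\in H$.

*Proof.* The eigenvalues of $R\Lambda_\tau$ are $\frac{r_j}{a_jq_j}\cdot\frac{a_j^2}{\sinh(\tau a_j)}$, which gives the first bound. Let $y^{(m)}$ be the part of $y$ with $2^m\le a_j<2^{m+1}$. Then

$$\int_0^\infty\tau|R\Lambda_\tau y^{(m)}|\,d\tau\le b_m|y^{(m)}|\int_0^\infty\frac{4^{m+1}\tau}{\sinh(2^m\tau)}\,d\tau=\pi^2b_m|y^{(m)}|.$$

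Sum over $m$ and apply Cauchy–Schwarz. ∎

Fix $n$ and $y\in H_n$. Along a Galerkin bridge, put

$$P_t=s_n(t,X_t;y),\qquad G_t=G_n(t,X_t),\qquad J_t=D_xG_n(t,X_t)^*RP_t .$$

Then $|J_t|\le L|RP_t|$. By Girsanov's theorem, for a Wiener process $W^y$ in $H_n$,

$$dX_t=(-AX_t+RG_t+QP_t)\,dt+Q^{1/2}dW^y_t. \tag{D.1}$$

Let $\mathcal L_n$ be the generator of $X^n$. Differentiating the backward equation gives $(\partial_t+\mathcal L_n)D_xp_n=(A-D_xG_n^*R)D_xp_n$. Apply Itô's formula under the reference law, where the martingale term has a bounded integrand, and then Bayes' formula. Writing $\mathbb E_t$ for conditional expectation given $\mathcal F_t$ under the bridge, we obtain the adjoint equation

$$P_t=\mathbb E_t\Big[S_{t'-t}P_{t'}+\int_t^{t'}S_{r-t}J_r\,dr\Big],\qquad t\le t'<T. \tag{D.2}$$

The function $r\mapsto\mathbb E_t|P_r|$ is bounded on $[t,t']$, because $D_xp_n$ is bounded. Gronwall's lemma therefore gives

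$$|P_t|\le e^{L\|R\|T}\,\mathbb E_t|P_{t'}|. \tag{D.3}$$

**Lemma D.2.** There is $\delta_0\in(0,1\wedge T]$, independent of $n$, for which Proposition 4.1(a) holds and

$$\big(\mathbb E^{n,y}_{T-\delta,x}|X_{T-\tau}|^2\big)^{1/2}\le K\Big(1+|y|+\frac\tau\delta|x|\Big),\qquad0<\tau\le\delta\le\delta_0, \tag{D.4}$$

$$\Big(\mathbb E^{n,y}_{T-\delta_0,x}\sup_{0<\tau\le r}|X_{T-\tau}-y|^2\Big)^{1/2}\le\varepsilon_0(r,y)+Kr|x|,\qquad 0<r\le\delta_0. \tag{D.5}$$

Here $\varepsilon_0$ has the properties required of $\varepsilon$ in Proposition 4.1(d).

*Proof.* Work under $\mathbb P^{n,y}_{T-\delta,x}$ with $\delta\le1\wedge T$, and write $\|\cdot\|_2$ for the $L^2$ norm. Constants do not depend on $\delta$. Index processes by remaining time, so that $X(\tau)=X_{T-\tau}$, and write $\mathbb E_{(\tau)}=\mathbb E_{T-\tau}$. Define

$$g(\tau)=\|G(\tau)\|_2,\qquad w(\tau)=\tau\|RP(\tau)\|_2,\qquad\Phi(r)=\int_0^\delta\Big(1\wedge\frac r\sigma\Big)(g+w)(\sigma)\,d\sigma .$$

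For fixed $n$, both $g$ and $w$ are bounded. Up to time $T_n$, the bridge has a bounded density with respect to the reference law, $P_{T_n}$ is affine in $X_{T_n}$, and (D.3) applies. After $T_n$, the process is a linear bridge with $P(\tau)=\Lambda_\tau(y-S_\tau X(\tau))$, and $\tau\Lambda_\tau$ is bounded on $H_n$. Thus $\Phi$ is finite.

*Step 1: an identity for the score.* We claim that

$$P(\tau)=\Lambda_\tau\big(y-S_\tau X(\tau)\big)+V(\tau),\qquad V(\tau)=\mathbb E_{(\tau)}\int_0^\tau\big[N(\sigma,\tau)J(\sigma)-R\Lambda_\tau S_\sigma G(\sigma)\big]d\sigma. \tag{D.6}$$

Let bars denote $\mathbb E_{(\tau)}$. As functions of $\sigma\in(0,\tau]$, (D.1) and (D.2) give $\bar X'=A\bar X-R\bar G-Q\bar P$ and $\bar P'=-A\bar P+\bar J$. Since $\Lambda_\sigma^{-1}=QA^{-1}\sinh(\sigma A)$ on $H_n$,

$$\frac d{d\sigma}\big[S_\sigma\bar X+\Lambda_\sigma^{-1}\bar P\big]=\Lambda_\sigma^{-1}\bar J-S_\sigma R\bar G .$$

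The bracket equals $y$ for $\sigma\le T-T_n$. Integrating and multiplying by $\Lambda_\tau$ proves (D.6).

Put $\Xi(\tau)=\int_0^\tau(|G(\sigma)|+\sigma|RP(\sigma)|)\,d\sigma$. Lemmas 2.2(ii) and D.1 give

$$|QV(\tau)|\le\frac K\tau\,\mathbb E_{(\tau)}\Xi(\tau),\qquad\|V(\tau)\|_2\le\frac K{\tau^2}\int_0^\tau g+\frac K\tau\int_0^\tau w. \tag{D.7}$$

*Step 2: comparison with the linear bridge.* Let $Y$ start from $x$ at time $T-\delta$ and solve

$$dY_t=\big[-AY_t+Q\Lambda_{T-t}(y-S_{T-t}Y_t)\big]dt+Q^{1/2}dW_t^y .$$

Its coordinates are scalar Ornstein–Uhlenbeck bridges, so

$$Y(\tau)=N(\tau,\delta)x+N(\delta-\tau,\delta)y+\xi(\tau). \tag{D.8}$$

The process $\xi$ has the law of $\tau\mapsto\Pi_n[Z_{\delta-\tau}-N(\delta-\tau,\delta)Z_\delta]$. Its $j$-th coordinate is centred with variance at most $c_j$.

Let $\Delta=X-Y$. Since $A+Q\Lambda_\tau S_\tau=A\coth(\tau A)$, variation of constants in (D.1) and (D.6) gives

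$$\Delta(\tau)=\int_\tau^\delta N(\tau,\sigma)\big[RG(\sigma)+QV(\sigma)\big]d\sigma. \tag{D.9}$$

For $\tau\le r\le\delta$, use $N(\tau,\sigma)\le\tau/\sigma$ and (D.7), and split the integral of $QV$ at $r$. This yields

$$|\Delta(\tau)|\le K\Big[\int_0^\delta\Big(1\wedge\frac r\sigma\Big)|G(\sigma)|\,d\sigma+\sup_\sigma\mathbb E_{(\sigma)}\Xi(r)+\int_r^\delta\frac r{\sigma^2}\,\mathbb E_{(\sigma)}\Xi(\sigma)\,d\sigma\Big].$$

Now $\|\Xi(\sigma)\|_2\le\int_0^\sigma(g+w)$. Apply Doob's inequality to the middle term, and Minkowski's inequality and Fubini's theorem to the other two. We obtain

$$\Big\|\sup_{\tau\le r}|\Delta(\tau)|\Big\|_2\le K\Phi(r). \tag{D.10}$$

Set $\psi(\tau)=\tau|x|/\delta+\Phi(\tau)$. From (D.8), (D.10) and the linear growth of $G_n$,

$$\|X(\tau)\|_2+g(\tau)\le K\big(1+|y|+\psi(\tau)\big). \tag{D.11}$$

*Step 3: a bound on $w$.* By (D.6),

$$P(\tau)=\Lambda_\tau\big(y-S_\tau Y(\tau)\big)-S_\tau\Lambda_\tau\Delta(\tau)+V(\tau).$$

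For the first term, use (D.8), $\Lambda_\tau N(\tau,\delta)=\Lambda_\delta$ and $0\le I-S_\tau N(\delta-\tau,\delta)\le I$. They give

$$\big\|R\Lambda_\tau(y-S_\tau Y(\tau))\big\|_2\le|R\Lambda_\tau y|+|R\Lambda_\tau z|+K\delta^{-2}|x| .$$

For the second term, (D.9) and Lemma 2.2(ii) give

$$\Lambda_\tau\Delta(\tau)=\int_\tau^\delta\big[R\Lambda_\sigma G(\sigma)+Q\Lambda_\sigma V(\sigma)\big]d\sigma .$$

Here $V$ is multiplied by $Q\Lambda_\sigma$, whose norm is at most $1/\sigma$ however small the $q_j$ are. With (D.7), Lemma D.1 and Fubini's theorem,

$$\tau\|\Lambda_\tau\Delta(\tau)\|_2+\tau\|V(\tau)\|_2\le K\int_0^\delta\frac{\tau\,g(\sigma)}{(\tau\vee\sigma)^2}\,d\sigma+K\Phi(\tau).$$

The function $\psi$ is non-negative, non-decreasing and concave. Hence $\psi(\sigma)\le(1\vee\sigma/\tau)\psi(\tau)$, and

$$\int_0^\delta\frac{\tau\,d\sigma}{(\tau\vee\sigma)^2}\le2,\qquad\int_0^\delta\frac{\tau\,\psi(\sigma)}{(\tau\vee\sigma)^2}\,d\sigma\le\Big(1+\log\frac\delta\tau\Big)\psi(\tau).$$

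Put $\zeta_y(\tau)=1+|y|+\tau|R\Lambda_\tau y|+\tau|R\Lambda_\tau z|$. Combining these estimates with (D.11),

$$(g+w)(\tau)\le K\Big[\zeta_y(\tau)+\Big(1+\log\frac\delta\tau\Big)\psi(\tau)+\frac\tau{\delta^2}|x|\Big]. \tag{D.12}$$

*Step 4: closing the estimate.* Define

$$\omega(r,y)=\int_0^T\Big(1\wedge\frac r\tau\Big)\zeta_y(\tau)\,d\tau .$$

By Lemma D.1, $\omega(r,y)\le K(1+|y|)$, the function $\omega$ is Lipschitz in $y\in H$, and $\omega(r,y)\to0$ as $r\downarrow0$.

Multiply (D.12) by $1\wedge r/\tau$ and integrate over $(0,\delta)$. Since $(1\wedge r/\tau)\psi(\tau)\le\psi(r)$ and $\int_0^\delta(1+\log(\delta/\tau))\,d\tau=2\delta$, we get

$$\Phi(r)\le K_0\big[\omega(r,y)+r|x|/\delta+\delta\,\Phi(r)\big],$$

with $K_0$ independent of $n$ and $\delta$. Take $\delta_0=\min(1,T,1/(2K_0))$. As $\Phi$ is finite, for $\delta\le\delta_0$ we conclude that

$$\Phi(r)\le2K_0\big[\omega(r,y)+r|x|/\delta\big]. \tag{D.13}$$

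Inserting (D.13) into (D.11) proves (D.4). It also bounds $g$ and $\int_0^\delta w\le\Phi(\delta)$ by $K(1+|x|+|y|)$. Then (D.6) and (D.7) at $\tau=\delta$ prove Proposition 4.1(a).

Finally, (D.8), (D.10) and (D.13) with $\delta=\delta_0$ give (D.5), with

$$\varepsilon_0(r,y)=K\omega(r,y)+|y-N(\delta_0-r,\delta_0)y|+\Big\|\sup_{\tau\le r}\big|Z_{\delta_0-\tau}-N(\delta_0-\tau,\delta_0)Z_{\delta_0}\big|\Big\|_{L^2(\mathbb P)} .$$

This is continuous in $y$. It tends to zero with $r$ by Lemma 2.2(i) and dominated convergence. ∎

*Proof of Proposition 4.1.* Part (a) is contained in Lemma D.2. Put $t_0=T-\delta_0$.

(b) For $s\ge t_0$, the first bound follows from (D.4). We treat the two remaining cases together. Either the reference process starts from $x$ at a time $s<t_0$, and we set $M=1+|x|$. Or it starts from the projection of $\mu_0$ at time $s=0$, and we set $M=1$. By (4.1), for some fixed $\eta_1>0$,

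$$\log\mathbb E\exp\Big(\eta_1\sup_{t}|X^n_t|^2\Big)\le KM^2. \tag{D.14}$$

Write $\mathbb E^y$ for expectation under the bridge, and $\kappa(t,X_t)$ for its density on $\mathcal F_t$. The function $\kappa$ is a constant multiple of $p_n(\cdot,\cdot;y)$. The relative entropy $e(t)=\mathbb E^y\log\kappa(t,X_t)$ is non-negative and non-decreasing. It is finite because $\kappa(t,\cdot)$ is bounded. The entropy inequality $\mathbb E^y\xi\le e(t)+\log\mathbb Ee^\xi$, for $\mathcal F_t$-measurable $\xi\ge0$, and (D.14) give

$$\mathbb E^y\sup_{r\le t}|X_r|^2\le K\big(M^2+e(t)\big). \tag{D.15}$$

By (D.14), the reference process lies in a ball of radius $KM$ with probability at least $1/2$. Since $\mathbb E\kappa(t,X^n_t)=1$, for each $t$ there is a point $x_*$ with

$$|x_*|\le KM,\qquad\kappa(t,x_*)\le2. \tag{D.16}$$

Let $\tau=T-t\le\delta_0$. The map $x'\mapsto\Lambda_\tau(y-S_\tau x')$ is the gradient of a concave function. Its line integral from $x_*$ to $x'$ is therefore at most $\langle\Lambda_\tau(y-S_\tau x_*),x'-x_*\rangle$. Integrating (a) along this segment and using Young's inequality gives

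$$\log\kappa(t,x')\le K_t(M+|y|)^2+K\tau^{-1}|x'|^2,$$

where the last constant does not depend on $t$.

The Markov property at $t_0$, (D.4) and (D.15) give

$$\mathbb E^y|X_t|^2\le K(M+|y|)^2+K\tau^2e(t).$$

Combining the last two displays,

$$e(t)\le K_t(M+|y|)^2+K\tau\,e(t).$$

Fix $\tau\le\delta_0$ with $K\tau\le1/2$. Then $e(t_0)\le e(t)\le K(M+|y|)^2$. Now (D.15) proves (b) up to time $t_0$, and (D.4) proves it afterwards.

(c) For $t_0\le t\le t'$, the bound (3.1) follows from (a) and $\|\Lambda_{T-t}\|\le\|\Lambda_{T-t'}\|$. For $t<t_0$, (D.3) and (b) give

$$|s_n(t,x;y)|\le K\,\mathbb E^{n,y}_{t,x}|s_n(t_0,X_{t_0};y)|\le K(1+|x|+|y|).$$

Integrating (3.1) from the point (D.16), with $M=1$, gives the upper bound in (3.2). By (b), the ball of radius $K(1+|y|)$ contains $X_t$ with $\mathbb P^{n,y}$-probability at least $1/2$. It therefore contains a point where $k_n(t,\cdot;y)\ge1/4$. Integrating (3.1) from that point gives the lower bound.

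(d) Combine (D.5), the Markov property at $t_0$ and (b). One may take $\varepsilon(r,y)=\varepsilon_0(r,y)+Kr(1+|y|)$. ∎

## E. Proofs for Section 5

*Proof of Corollary 5.1.* The time change $t\mapsto\int_0^t\beta$ turns (5.1) into (2.1) and replaces $G$ by a reparametrisation of $G/\beta$. This is a bijection of the class of drifts in Assumption 2.1(iii). With the eigenvalues $c_j$ of $C$ in decreasing order,

$$a_j=\tfrac12c_j^{-\gamma},\qquad q_j=c_j^{1-\gamma},\qquad r_j=c_j^\alpha .$$

Assumptions 2.1(i) and (ii) hold because $q_j/(2a_j)=c_j$ and $1/q_j$ is a power of $2a_j$. Assumption 2.1(iv) holds by Fernique's theorem. Moreover,

$$\frac{r_j}{a_jq_j}=2\,(2a_j)^{-(\alpha+2\gamma-1)/\gamma}.$$

If $\alpha+2\gamma>1$, then $b_m$ decays geometrically and (S) holds. Otherwise $b_m\ge2$ for infinitely many $m$, and Theorem 3.4 applies. For $G=0$, take $R=0$, so that (S) holds trivially. ∎
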